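# Merging with the Truth in Stochastic Bayesian Games: A Proof by Covering

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent which holds Bayesian beliefs over hypothesised behaviours of other agents will eventually predict the future correctly, provided that the true behaviours have positive prior probability. Albrecht, Crandall and Ramamoorthy obtained this result for stochastic Bayesian games by a reduction to the merging theorem of Kalai and Lehrer. We give a short proof from first principles. It sorts histories into levels according to the likelihood ratio and applies a single covering lemma in each of three steps. It uses no martingale, no density and no auxiliary game, and it never has to show that beliefs converge. We also show by example that the small exceptional set of futures which Kalai and Lehrer allow cannot be removed.

## 1. Introduction

The question of whether Bayesian learners come to predict correctly has been studied for decades in probability and game theory (Blackwell and Dubins, 1962; Kalai and Lehrer, 1993). In artificial intelligence, it arises in the *type-based method*, in which an agent guesses a set of behaviours, or types, for the other agents and weights them by how well they explain the observed actions.

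The central convergence result for this method is Theorem 1 of Albrecht et al. (2016), henceforth ACR. It concerns the algorithm *Harsanyi-Bellman Ad Hoc Coordination* (HBA) in a stochastic Bayesian game. Suppose that the true types are fixed, are among those hypothesised, and have positive prior probability. The theorem asserts that, from some time on,

$$(1-\epsilon)\,P_{\Pr}(H^\tau,H^\infty)\;\le\;P_\Upsilon(H^\tau,H^\infty)\;\le\;(1+\epsilon)\,P_{\Pr}(H^\tau,H^\infty). \tag{1}$$

Here, $P_\Upsilon$ and $P_{\Pr}$ are the true and the predicted probability that the history $H^\tau$ continues as $H^\infty$, and the former is assumed positive. ACR simulate the state transitions by an extra player and then invoke the theorem of Kalai and Lehrer, which in turn rests on the Radon–Nikodym theorem and martingale convergence.

How much of this machinery is needed? We show that none of it is. Our idea is to consider the futures in which the posterior probability of the true types returns infinitely often to about its present value. On these futures, prediction and truth nearly agree, and eventually these futures carry nearly all the probability. Both facts follow from one elementary lemma.

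After a discussion of related work in Section 2 and of the model in Section 3, the article proceeds as follows:

- **Section 4** proves the theorem. We obtain the full conclusion of Kalai and Lehrer, which concerns all events in the infinite future, and we deduce (1) along every infinite history of positive probability.

- **Section 5** examines the limits of the result. The wording in ACR could be read as promising one time from which (1) holds for all possible continuations at once. We show that this reading is false. We also show that our proof works under absolute continuity alone.

Section 6 concludes.

## 2. Related Work

We first review proofs of merging and then the sources of the techniques used here.

### 2.1. Merging in Probability and Game Theory

Blackwell and Dubins (1962) proved that conditional forecasts merge in total variation if the true measure is absolutely continuous with respect to the believed one. The usual proof takes the Radon–Nikodym density, shows by martingale convergence that the likelihood ratios tend to it, and finishes with a dominated convergence theorem for conditional expectations. It is brief only once these three results are available. Kalai and Lehrer (1993) introduced the multiplicative notion of closeness used below, and their proof also relies on a density and on martingale convergence.

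Other routes are known. Miller and Sanchirico (1999) turn persistent disagreement into a sequence of uncorrelated bets and apply a law of large numbers. Vovk (2024) proves a more general game-theoretic result by a betting strategy based on Hellinger integrals, whose finite-horizon approximation he justifies by Doob's convergence theorem. Our proof needs no limit theorem for random variables, and it gives the multiplicative form directly.

### 2.2. Merging in Artificial Intelligence

ACR's theorem first appeared in (Albrecht and Ramamoorthy, 2014). It is standard in sequence prediction that a countable Bayesian mixture dominates each of its components, so that the Blackwell–Dubins theorem applies (e.g. Hutter, 2009; Leike, 2016). We use the same domination in Section 3.2, in place of ACR's extra player.

### 2.3. Covering Arguments

Our Lemma 1 is the sequence-space form of a classical lemma on the differentiation of measures (e.g. Mattila, 1995, Chapter 2). Its selection of shortest prefixes is the device behind Ville's (1939) inequality, and a special case is Lemma 4 of Hutter (2009). Step 3 of our proof adapts the classical covering proof of the Lebesgue density theorem.

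The classical theory goes on to prove that the ratios converge and that their limit is a density, and merging would be deduced after that. Our contribution is a choice of events, the sets $Q_k$ in Section 4.2, for which merging follows from the lemma at once. We are not aware of an earlier proof of this form.

## 3. Model and Algorithm

This section recalls the setting of ACR and expresses truth and prediction as two measures on one space.

### 3.1. Stochastic Bayesian Game

**Definition 1.** A *stochastic Bayesian game* (SBG) with a *pure* type distribution has a finite state space $S$, an initial state $s^0$, a set of terminal states, finitely many players with finite action sets $A_j$, and a fixed true type $\theta_j^+$ for each player. After the history $H^t=\langle s^0,a^0,\dots,s^t\rangle$, the players choose actions independently, with a player $j$ of type $\theta_j$ choosing $a_j$ with probability $\pi_j(H^t,a_j,\theta_j)$. The joint action $a$ leads to state $s'$ with probability $T(s^t,a,s')$.

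Payoffs play no role in what follows. Once a terminal state is reached, we pad the history with a dummy symbol, which has probability 1 under all types and contributes no factor to the products below. A *play* is thus an infinite sequence over a finite alphabet. We write $\Omega$ for the set of plays and $\omega^\tau$ for the prefix of a play $\omega$ at time $\tau$.

We identify a history $h$ with its *cylinder*, the set of plays which extend it. *Events* are the members of the $\sigma$-algebra generated by the cylinders. For any collection of histories, the plays with infinitely many prefixes in the collection form an event, namely a countable intersection of unions of cylinders.

We use one fact from measure theory. For every finite measure $\beta$ on $\Omega$ and every event $E$,

$$\beta(E)=\inf\{\beta(U) : U\supseteq E,\ U \text{ a union of cylinders}\}. \tag{2}$$

This is outer regularity (Billingsley, 1999, Theorem 1.1). It is simply the formula by which Carathéodory's construction extends $\beta$ from cylinders to events.

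### 3.2. Beliefs and Predictions

HBA controls player $i$. We only need that it follows some strategy $\pi_i$ which is known to itself. For each $j\ne i$, it has a finite or countable set $\Theta_j^*$ of hypothesised types and a prior $P_j$ on this set. The following is the hypothesis of ACR's theorem.

**Assumption 1.** For all $j\neq i$, we have $\theta_j^+\in\Theta_j^*$ and $P_j$ is positive on $\Theta_j^*$.

**Definition 2.** The *product posterior* of a profile $\theta=(\theta_j)_{j\ne i}$ is

$$\Pr(\theta\mid H^t)=\prod_{j\ne i}\frac{P_j(\theta_j)L(H^t\mid\theta_j)}{\sum_{\theta'_j\in\Theta^*_j}P_j(\theta'_j)L(H^t\mid\theta'_j)},\qquad L(H^t\mid\theta_j)=\prod_{\tau<t}\pi_j(H^\tau,a_j^\tau,\theta_j).$$

Let $\mu_\theta$ be the distribution of the play when the other players have types $\theta$, and let $P(\theta)=\prod_{j\neq i}P_j(\theta_j)$. Define

$$\mu=\mu_{\theta^+},\qquad \nu=\sum_\theta P(\theta)\,\mu_\theta,\qquad p=P(\theta^+)>0 .$$

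Then $\mu$ is the true distribution of the play, and

$$p\,\mu\le\nu. \tag{3}$$

We have $\mu_\theta(h)=K(h)\prod_{j\ne i}L(h\mid\theta_j)$, where $K(h)$ is the product of the transition probabilities and player $i$'s action probabilities along $h$. Since $K(h)$ does not depend on $\theta$, it cancels to give $\Pr(\theta\mid h)=P(\theta)\mu_\theta(h)/\nu(h)$ whenever $\nu(h)>0$. Hence, HBA's prediction for an event $E$ is

$$\sum_{\theta:\,\mu_\theta(h)>0}\Pr(\theta\mid h)\,\mu_\theta(E\mid h)=\frac{\nu(E\cap h)}{\nu(h)}=\nu(E\mid h).$$

In particular, the quantities in (1) are $P_\Upsilon(h,\omega)=\mu(\{\omega\}\mid h)$ and $P_{\Pr}(h,\omega)=\nu(\{\omega\}\mid h)$.

## 4. Correctness of Predictions

In many games every single play has probability zero, so that (1) alone says nothing. The result which ACR transfer to SBGs is stronger, and it is phrased in terms of events.

**Definition 3** (Kalai and Lehrer, 1993). A probability measure $\alpha$ is *$\epsilon$-close* to a probability measure $\beta$ if there is an event $Q$ with $\alpha(Q)>1-\epsilon$ and $\beta(Q)>1-\epsilon$ such that

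$$(1-\epsilon)\beta(E)\le\alpha(E)\le(1+\epsilon)\beta(E)\quad\text{for all events } E\subseteq Q.$$

**Theorem 1.** Consider a SBG with a pure type distribution, in which HBA uses the product posterior and Assumption 1 holds. Let $\epsilon>0$.

(a) For $\mu$-almost every play $\omega$, there is a time $t$ such that $\mu(\cdot\mid\omega^\tau)$ is $\epsilon$-close to $\nu(\cdot\mid\omega^\tau)$ for all $\tau\ge t$.

(b) For every play $H^\infty$ of positive true probability, there is a time $t$ such that (1) holds for all its prefixes $H^\tau$ with $\tau\ge t$.

### 4.1. Covering Lemma

An inequality which holds infinitely often along each play of an event also holds for the event itself:

**Lemma 1.** Let $\alpha,\beta$ be finite measures on $\Omega$ and let $E$ be an event. If every play in $E$ has infinitely many prefixes $h$ with $\alpha(h)\le\beta(h)$, then $\alpha(E)\le\beta(E)$.

*Proof.* Let $U\supseteq E$ be a union of cylinders. All sufficiently long prefixes of a play in $E$ are contained in $U$. So each play in $E$ has a shortest prefix $h$ with $h\subseteq U$ and $\alpha(h)\le\beta(h)$. These prefixes cover $E$. None of them properly extends another, so they are disjoint. Summing over them,

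$$\alpha(E)\le\sum\alpha(h)\le\sum\beta(h)\le\beta(U).$$

Now take the infimum over $U$ and use (2). □

### 4.2. Proof of Theorem 1

Put $\delta=\epsilon/2$ and $\lambda=1+\delta$. The *level* of a history $h$ with $\mu(h)>0$ is the integer $k$ for which

$$\lambda^k\,\nu(h)\le\mu(h)<\lambda^{k+1}\,\nu(h). \tag{4}$$

Since $\Pr(\theta^+\mid h)=p\,\mu(h)/\nu(h)$, the level records the posterior of the true types up to a factor $\lambda$. Define

$$Q_k=\{\text{plays with infinitely many prefixes of level } k\}.$$

*Step 1: Almost every play visits only finitely many levels.* By Lemma 1, the plays with infinitely many prefixes satisfying $\mu(h)\le\nu(h)/m$ form an event of $\mu$-probability at most $1/m$. Thus, almost every play avoids this event for some integer $m\geq 1$. By (3), all its sufficiently long prefixes then satisfy $1/m<\mu(h)/\nu(h)\le 1/p$, and this range meets only finitely many levels.

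*Step 2: At level $k$, predictions are accurate within $Q_k$.* Every play in $Q_k$ satisfies (4) infinitely often. So Lemma 1, applied to each of the two inequalities, gives

$$\lambda^k\,\nu(E)\le\mu(E)\le\lambda^{k+1}\,\nu(E)\quad\text{for all events }E\subseteq Q_k.$$

Let $h$ have level $k$. Replacing $E$ by $E\cap h$ and dividing by $\mu(h)$, we obtain from (4) that

$$\lambda^{-1}\,\nu(E\mid h)\le\mu(E\mid h)\le\lambda\,\nu(E\mid h)\quad\text{for all events }E\subseteq Q_k. \tag{5}$$

*Step 3: At level $k$, the event $Q_k$ is eventually almost certain.* Call a history $h$ of level $k$ *bad* if $\delta\,\mu(h)\le\mu(h\setminus Q_k)$. Let $N_k$ be the set of plays with infinitely many bad prefixes of level $k$. Then $N_k\subseteq Q_k$ by definition. Lemma 1, with $\alpha=\delta\mu$ and $\beta=\mu(\,\cdot\setminus Q_k)$, gives

$$\delta\,\mu(N_k)\le\mu(N_k\setminus Q_k)=0.$$

By Steps 1 and 3, almost every play has a time from which each prefix $h$ has a level $k$ and is not bad. For such $h$ we have $\mu(Q_k\mid h)>1-\delta$, and (5) gives $\nu(Q_k\mid h)>(1-\delta)/(1+\delta)\ge1-\epsilon$. Since $1-\epsilon\le\lambda^{-1}$ and $\lambda\le1+\epsilon$, Definition 3 holds with $Q=Q_k$. This proves (a).

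For (b), apply (a) with $\epsilon'=\min\{\epsilon,\mu(\{H^\infty\})\}$. The play $H^\infty$ lies in no null set, so the conclusion of (a) holds along it. Given any of its prefixes, it has true probability at least $\epsilon'$, so it belongs to the corresponding event $Q$. Taking $E=\{H^\infty\}$ yields (1). □

## 5. Scope of the Result

We now ask whether the conclusion of Theorem 1 can be strengthened and whether its hypothesis can be weakened.

### 5.1. Exceptional Futures

By Theorem 1(a), from some time on, (1) holds simultaneously for all continuations outside a set of true probability less than $\epsilon$. ACR do not mention an exceptional set, and they leave open what the time $t$ may depend on. If $t$ may depend on $H^\infty$, their statement is Theorem 1(b). If one $t$ has to serve all continuations of positive probability, the statement is false, even when $t$ may depend on the realised play:

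**Example 1.** Consider a SBG with one non-terminal state and two players. Player 1 is controlled by HBA and has a single action. Player 2 has actions C and D and two hypothesised types, each with prior probability $\frac12$. Regardless of past actions, the true type plays D at time $\tau\geq0$ with probability $q_\tau=2^{-\tau-4}$, while the other type does so with probability $4q_\tau$.

Since $\sum_\tau4q_\tau=\frac12$, either type plays C throughout any given set of times with probability at least $\frac12$. Therefore, every history is at least half as likely under the wrong type as under the true one, and the wrong type always has posterior probability at least $\frac13$.

Take any history $H^\tau$, and let $H^\infty$ continue it with one D followed by C forever. The true probability $x$ of this continuation satisfies $0<x\le q_\tau$. The wrong type gives it probability at least $2q_\tau\ge2x$. Hence,

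$$P_{\Pr}(H^\tau,H^\infty)\ge\tfrac23\,x+\tfrac13\cdot 2x=\tfrac43\,P_\Upsilon(H^\tau,H^\infty).$$

So, for $\epsilon<\frac14$, every history has a continuation of positive probability which violates (1).

### 5.2. Absolute Continuity

Our proof does not owe its brevity to the domination (3). Let $\mu$ and $\nu$ be any probability measures on $\Omega$ such that every $\nu$-null event is $\mu$-null, which is the hypothesis of Kalai and Lehrer. We used (3) only to know that $\mu(h)/\nu(h)$ is finite and bounded along almost every play, and Lemma 1 supplies this as well. The plays with infinitely many prefixes satisfying $m\,\nu(h)\le\mu(h)$ have $\nu$-probability at most $1/m$. The intersection of these events over all $m$ is thus $\nu$-null, and so it is $\mu$-null. The rest of the proof is unchanged.

Moreover, if $\alpha$ is $\epsilon$-close to $\beta$, then $\alpha(E)\le\alpha(E\cap Q)+\epsilon\le\beta(E)+2\epsilon$ for every event $E$, and likewise for its complement. Letting $\epsilon$ run through $1,\frac12,\frac13,\dots$, we recover the Blackwell–Dubins theorem for finite alphabets.

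## 6. Conclusion

We proved that the product posterior leads to correct predictions in stochastic Bayesian games, using only the fact that two cylinders are nested or disjoint and the formula which extends a measure from cylinders to events. The proof also identifies the futures on which the agent's predictions can be trusted: those in which its belief in the true types keeps returning to its current level.

Like the earlier proofs, ours gives no bound on the time from which predictions are accurate. A natural direction for future work is to find conditions on the hypothesised types under which the same levels yield such a bound.
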